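# Throughput Capacity of In-Order Two-Hop Relay MANETs under Correlated Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** The throughput capacity of a cell-partitioned mobile ad hoc network (MANET), optimized over all routing schemes, depends on mobility only through the steady-state distribution of node locations. We ask whether this remains true for the broadcast-based two-hop relay protocol of Gao et al., in which the destination accepts packets only in order. We compare Markov mobility models that all have independent uniform locations in steady state, and show that it does not. At fixed node density, under any finite-range aperiodic planar lattice random walk, the capacity is asymptotic to the rate of direct source-to-destination transmission. The entire relay gain thus disappears as the network grows. We also find the best mobility models when the schedule is randomized and the source is paced, two changes that have no effect on capacity under i.i.d. mobility. At every network size, no reversible model with nonnegative spectrum beats i.i.d. mobility, and no reversible model beats it by more than an explicit factor close to one. Without reversibility, the sharp limit for a single flow at fixed density is set by the fraction of packets that no relay overhears.

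## 1 Introduction

In a mobile ad hoc network (MANET), nodes can carry packets for one another, so mobility itself supplies throughput [2]. Exact performance formulas are usually derived under i.i.d. mobility, in which every node is placed afresh in every slot. To use such a formula, one needs to know what it says about nodes whose successive positions are correlated.

For unrestricted routing the answer is known. Neely and Modiano [3] and Urgaonkar and Neely [4] computed the capacity of cell-partitioned MANETs and showed that it depends only on the steady-state location distribution. Correlation is paid for in delay: under random walk mobility, two-hop relaying keeps constant throughput and has delay of order $n\log n$ [5].

Protocols that replicate packets often require in-order reception, so that a single acknowledgment number identifies all obsolete copies [3]. Capacity formulas for such protocols were obtained under i.i.d. mobility for $f$-cast relaying and its group-based extension [6, 7], and by Gao et al. [1] for broadcast-based relaying. Gao et al. also found that simulations with random walk and random waypoint mobility follow their i.i.d. delay curve closely. Later exact results for two-hop relaying, such as [8], address finite buffers.

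Related effects are known in other settings. In-order delivery can reduce the broadcast capacity of a static network [9], relay speed affects decode-and-forward throughput between fixed terminals [10], and bursty channels cause head-of-line blocking in FIFO queues [11]. The principle that a fluctuating environment is worse than its average goes back to Ross's conjecture [12, 13], which concerns waiting times. We know of no earlier result that determines the capacity of an in-order replication protocol under correlated mobility, or that identifies the mobility models that are best for it.

This paper does both for the protocol of [1]. Let $\beta$ be the rate at which the source alone can deliver packets, and let $J$ be the number of copies of a packet after its broadcast. When broadcasting is not the bottleneck, the i.i.d. capacity is $\beta/\mathbb E[1/J]$. Our contributions are the following.

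- **Random walks lose the whole relay gain.** On an $m\times m$ torus with fixed node density, the capacity under a finite-range aperiodic lattice random walk is $\beta\,(1+O(\log\log m/\log m))$. This covers the protocol and the random walk simulated in [1] (Theorem 1).

- **Reversibility makes the i.i.d. formula an upper bound.** With a randomized schedule and a paced source, the formula bounds the capacity of every reversible model with nonnegative spectrum, at every network size. Negative eigenvalues cost a small explicit factor, and there is a companion lower bound (Theorem 2).

- **Non-reversible mobility can do much better.** Under the same two conventions, the capacity of a flow never exceeds $\beta/\mathbb P(J=1)$. At fixed density, a coordinated motion attains this bound asymptotically for a given flow (Theorem 3).

The intuition for the first result is simple. Two planar random walks meet in bursts of about $\log m$ contacts. The source holds every packet and can use a whole burst. A relay rarely holds the next packet after the one it has just delivered, so it wastes almost all of its burst.

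Section 2 describes the models, and Section 3 develops a stability criterion for general mobility. Section 4 proves the three theorems. Section 5 evaluates the resulting constants, and Section 6 concludes.

## 2 System Models

### 2.1 Network Models

**Node mobility model:** There are $n\ge3$ nodes on a torus of $m\times m$ cells. The *coverage* of a node consists of its own cell and the eight adjacent cells. Two nodes are *in contact* if each lies in the coverage of the other.

A *mobility model* is a finite irreducible Markov chain $Z_t$, with transition matrix $P$ and stationary law $\pi$, whose state determines the cells of all nodes in slot $t$. We require these cells to be independent and uniform under $\pi$. All mobility models therefore look the same in a single steady-state slot.

In a *random walk model*, the nodes take independent steps from a fixed finitely supported law on $\mathbb Z^2$, reduced modulo $m$. We assume that the differences of the support points generate $\mathbb Z^2$. The uniform law on $\{-1,0,1\}^2$ gives the random walk of [1]. The uniform law on $\{1,2,3\}^2$ gives a lattice version of its random waypoint model.

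**Traffic model:** We follow one flow, with source $S$ and destination $D$, and call the other nodes relays. The flows do not interact, because buffers are unlimited and channel access does not depend on queue contents. Let $p_b$ be the steady-state probability that $S$ has a broadcast opportunity, as defined below. For a rate $0<\lambda<p_b$ we consider two sources.

- The *queued source* of [1] generates a packet at the end of each slot with probability $\lambda$. Packets wait in a FIFO source-queue for broadcast opportunities.
- The *paced source* draws a token in each slot with probability $\lambda/p_b$. It broadcasts a new packet exactly when a token and a broadcast opportunity coincide. This is the construction of the broadcast process used in the appendix of [1].

### 2.2 MAC Protocol

Fix $\alpha\ge5$ dividing $m$, and fix $0<q<1$. Cells whose coordinates agree modulo $\alpha$ form an equivalent-class, and one of the $\alpha^2$ classes is active in each slot.

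Under the *random schedule*, the active class is drawn uniformly and independently in each slot. Under the *cyclic schedule* of [1], the classes take turns. In the cyclic case we assume aperiodic mobility and include $t \bmod \alpha^2$ in $Z_t$, which keeps the chain irreducible.

In each occupied active cell, a uniformly chosen node becomes the transmitter. With probability $q$ it has a *broadcast opportunity*. Otherwise it picks a receiver uniformly among the other nodes in its coverage, if there are any. A node that picks $D$ has a *delivery opportunity*. At most one transmitter is in contact with $D$ in any slot.

### 2.3 Two-Hop Relay Routing

Each packet is broadcast once. Its *holder set* consists of $S$ and the relays in contact with $S$ in that slot. A packet whose holder set is $\{S\}$ is an *orphan*.

The destination always requests the earliest packet that it lacks. It receives that packet when a holder has a delivery opportunity, or when it overhears the broadcast of that packet. It discards any other packet. The network starts empty.

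## 3 Theoretical Framework

### 3.1 Preliminaries

*Definition 1:* A rate $\lambda\in(0,p_b)$ is *supported* if the number of packets received by $D$ in the first $t$ slots, divided by $t$, tends to $\lambda$ almost surely. The *throughput capacity* $\mu$ is the supremum of the supported rates.

When the mobility model treats all nodes alike, $\mu$ is the per node capacity. The following steady-state quantities are the same for every mobility model.

- $p_b$: the probability that $S$ has a broadcast opportunity.
- $\beta$: the probability that a given node other than $D$ has a delivery opportunity. This is $p_r(1)$ in [1].
- $p_c(j)$: the probability, given a broadcast opportunity of $S$, that the holder set would have $j$ members.
- $h=\sum_j p_c(j)/j$.

By [1, Lemma 2], $p_b=\frac{qm^2}{\alpha^2n}\{1-(1-m^{-2})^n\}$ and

$$
\beta=\frac{(1-q)m^2}{\alpha^2n(n-1)}\Big\{1-\Big(1-\frac1{m^2}\Big)^n-\frac n{m^2}\Big(1-\frac9{m^2}\Big)^{n-1}\Big\}. \tag{1}
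$$

The expression in braces in (1) is the probability that a given cell is occupied and that the $3\times3$ block around it contains at least two nodes. It is therefore increasing in $n$.

Under i.i.d. mobility, the choice of schedule and source does not affect the capacity, which is [1, Theorem 1]

$$
\mu_{\rm iid}=\min\{p_b,\ \beta/h\}. \tag{2}
$$

In the *fixed-density regime*, $q$, $\alpha$ and any step law are fixed, $m\to\infty$ through multiples of $\alpha$, and $n/m^2\to d\in(0,\infty)$. In this regime $m$ is taken large, and $c,C$ denote positive constants that do not depend on $m$. We have $p_b=\Theta(1)$ and $\beta=\Theta(m^{-2})$. The formula for $p_c(j)$ in [1, Lemma 2] gives

$$
p_c(j)\to c_j(d)=\frac{e^{-9d}\,d^j(9^j-8^j)}{(1-e^{-d})\,j!},\qquad h\to h(d)=\sum_{j\ge1}\frac{c_j(d)}j. \tag{3}
$$

The $c_j(d)$ are positive and sum to one, so $c_1(d)<h(d)<1$.

### 3.2 Service Time Modeling

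Under correlated mobility, the holder sets and the delivery opportunities are dependent, because they arise from the same motion. We separate them by studying fixed lists of packets.

A *list* $\mathbf A=(A_1,\dots,A_L)$ is a sequence of holder sets. To *serve* it is to wait for a delivery opportunity of a node in $A_1$, then for a later one of a node in $A_2$, and so on. Let $V(\mathbf A,z)$ be the expected service time when $Z_0=z$ and service begins in slot 1. Put

$$
V_-(\mathbf A)=\min_zV(\mathbf A,z),\qquad V_+(\mathbf A)=\max_zV(\mathbf A,z).
$$

By induction along the list, deleting packets never delays service, and ignoring opportunities never speeds it up.

Let $\mathbf B_T$ be the list of packets broadcast during $T$ consecutive slots, with the mobility and the source in steady state. The next lemma is in the spirit of the saturation rule [14, 15]. Its proof is in Appendix A.

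*Lemma 1:* Let $T$ be coprime to the period of $Z$. The rate $\lambda$ is supported if $\mathbb E V_+(\mathbf B_T)<T$, and it is not supported if $\mathbb E V_-(\mathbf B_T)>T$.

Now serve a nonempty list repeatedly, and let $K_t\in\mathbb Z_L$ be the index requested at the start of slot $t$. Choose a stationary law of the finite chain $(Z_t,K_t)$. Let $U(\mathbf A)$ be the mean cycle length, that is, the reciprocal of the rate at which the list is completed. For the empty list put $U=0$.

*Lemma 2:*

(a) If $\mathbf A$ has $L$ packets, of which $L_0$ are orphans, then $L_0\le\beta U(\mathbf A)\le L$.

(b) The rate $\lambda$ is supported if $\limsup_{T\to\infty}\mathbb EU(\mathbf B_T)/T<1$. It is not supported if $\liminf_{T\to\infty}\mathbb EU(\mathbf B_T)/T>1$.

*Proof.* The source holds every packet, so all of its opportunities are used. Hence $\beta U$ is the mean number of packets per cycle delivered by $S$. This gives (a).

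By Kac's formula, $U(\mathbf A)$ is an average of the numbers $V(\mathbf A,z)$, so $V_-\le U\le V_+$. Let $H$ be the largest expected hitting time between two states of $Z$. Starting from $z$ and ignoring all opportunities until $Z$ reaches $z'$ gives $V(\mathbf A,z)\le H+V(\mathbf A,z')$. Thus $V_+\le V_-+H$ for every list. Now (b) follows from Lemma 1 with $T$ large. ∎

The list $\mathbf B_T$ has mean length $\lambda T$. For the paced source it contains on average $\lambda Tp_c(j)$ holder sets of size $j$. Lemma 2 therefore gives, for every mobility model,

$$
\mu\ge\min\{p_b,\beta\}\quad\text{for either source},\qquad \mu\le\frac{\beta}{p_c(1)}\quad\text{for the paced source}. \tag{4}
$$

## 4 Throughput Capacity

### 4.1 Random Walk Mobility

*Theorem 1:* Consider a random walk model in the fixed-density regime, with either schedule and either source. Then

$$
\beta\le\mu\le\beta\Big(1+C\,\frac{\log\log m}{\log m}\Big).
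$$

In particular, $\mu/\mu_{\rm iid}\to h(d)<1$.

We use three standard facts. The characteristic function of a step has modulus at most $e^{-c|x|^2}$ on $[-\pi,\pi]^2$, and Fourier inversion on the torus gives the first two.

- **(F1)** From any start, a node is in a given cell after $t\ge1$ steps with probability at most $\rho_t=C(t^{-1}+m^{-2})$.
- **(F2)** After $g=\lceil m^2\log^2m\rceil$ steps, this probability is at most $m^{-2}(1+m^{-4})$. The joint law of all nodes is then at most $1+1/m$ times the uniform law.
- **(F3)** The difference of two independent walks on $\mathbb Z^2$ avoids its starting point during steps $1,\dots,u$ with probability at most $C/\log u$, for $u\ge2$. This is the Dvoretzky–Erdős estimate [16]; see [17, Chapter 4] for symmetric finite-range walks.

Put $u=\lceil m^{1/8}\rceil$ and $r=\lceil5\log\log m\rceil$. Call a list *clean* if it has at most $m$ packets and its relay sets $R_k=A_k\setminus\{S\}$ are pairwise disjoint, with $|R_k|\le r$.

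*Lemma 3:* In the setting of Theorem 1, every clean list of length $L$ satisfies

$$
L\le Cu^2+\Big(1+\frac{Cr}{\log m}\Big)\beta\,V_-(\mathbf A).
$$

*Proof.* Fix an initial state $z$. We construct a faster service process and bound the contributions of the source and of the relays to it.

**A faster process.** Realize the MAC protocol by giving each node, in each slot, an independent contention priority, receiver priority and broadcast coin. Call a slot *virtual* if $S$ would have a delivery opportunity in it after the nodes of $\bigcup_kR_k$ were removed from the network. Removing competitors destroys no opportunity of $S$, so every slot in which $S$ has a delivery opportunity is virtual.

Let $s_0=0$. Let $s_k$ be the first slot after $s_{k-1}$ that is virtual or in which a node of $R_k$ is in contact with $D$. Then $\tau=s_L$ is a stopping time with $\mathbb E\tau\le V(\mathbf A,z)$. Moreover $L\le N+Y$, where $N$ counts the virtual slots up to $\tau$ and $Y$ counts the indices $k$ for which $s_k$ is not virtual.

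**The source.** The reduced network has $n'\ge n-rm$ nodes. By (1), its value of $\beta$ is at most

$$
\beta\,\frac{n(n-1)}{n'(n'-1)}\le\beta\,(1+Cr/m).
$$

With uniform positions, this value is the same whichever class is active. By (F2), a slot $t>g$ is therefore virtual with probability at most $\beta(1+Cr/m)$, given the history up to slot $t-g$. Use $\{\tau\ge t\}\subset\{\tau>t-g\}$ for $t>g$, and use (F1) for $t\le g$. This gives

$$
\mathbb EN\le C\log^2m+(1+Cr/m)\,\beta\,\mathbb E\tau. \tag{5}
$$

**The relays.** Call a contact with $D$ in slot $t$ *fresh* if the same node has no contact with $D$ in slots $t-u,\dots,t-1$. For $t>u$ define

$$
\xi_t=\sum_{x\in\mathbb Z_m^2}\mathbb P\big(\text{a walk at }x\text{ in slot }t-u\text{ has a fresh contact in slot }t\ \big|\ \text{path of }D\big).
$$

By translation invariance, $\xi_t$ depends only on the last $u$ steps of $D$. It is thus independent of the history up to slot $t-u$.

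Given the steps of both walks, exactly nine starting cells lead to a contact in slot $t$. None of these contacts is fresh if the difference walk already visited its final position during those $u$ steps. Reversing the order of the steps and applying (F3) gives $\mathbb E\xi_t\le C/\log m$.

Fix $k>u^2$, so that $s=s_{k-1}\ge u^2$. Let $\mathcal G$ be generated by all MAC variables and by the paths of all nodes outside $R_k$. Let $\sigma$ be the first virtual slot after $s$. Let $\zeta$ be the first slot after $s$ in which a node of $R_k$ is in contact with $D$, with $\zeta=\infty$ if there is none. Then $s_k=\zeta\wedge\sigma$.

Because the relay sets are disjoint, $s$ and $\sigma$ are $\mathcal G$-measurable, while the paths of $R_k$ are independent of $\mathcal G$. If $s+u<\zeta<\infty$, the contact at $\zeta$ is fresh. Hence, by (F1), for $t>s$,

$$
F(t):=\mathbb P(\zeta\le t\mid\mathcal G)\le9ru\rho_{u^2}+r\sum_{s<t'\le t}\rho_{t'-u}\,\xi_{t'}. \tag{6}
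$$

Let $\zeta'$ be a conditionally independent copy of $\zeta$. By symmetry,

$$
\mathbb P(\zeta\le\sigma\mid\mathcal G)\le\mathbb P(\zeta\wedge\zeta'\le\sigma\mid\mathcal G)\le2\,\mathbb P(\zeta'\le\zeta\wedge\sigma\mid\mathcal G)=2\,\mathbb E[F(s_k)\mid\mathcal G].
$$

Insert (6) and sum over $k>u^2$. The intervals $(s_{k-1},s_k]$ are disjoint, so

$$
\mathbb EY\le u^2+\frac{CrL}u+2r\,\mathbb E\sum_{u^2<t\le\tau}\rho_{t-u}\,\xi_t .
$$

Since $\xi_t$ is independent of $\{\tau>t-u\}$, the last expectation is at most

$$
\frac C{\log m}\sum_{t\ge1}\rho_t\,\mathbb P(\tau>t)\le\frac C{\log m}\Big(\log m+\frac{\mathbb E\tau}{m^2}\Big).
$$

Together with (5) and $m^{-2}\le C\beta$, this yields

$$
(1-Cr/u)\,L\le Cu^2+(1+Cr/\log m)\,\beta\,V(\mathbf A,z).
$$

The constants do not depend on $z$, and the lemma follows. ∎

The next lemma says that most broadcast packets form a clean list. Its proof is in Appendix B.

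*Lemma 4:* In the setting of Theorem 1, let $\beta\le\lambda\le2\beta$ and $m^{5/2}\le T\le2m^{5/2}$. Then $\mathbf B_T$ has a clean sublist of expected length at least $\lambda T(1-C/\log m)$.

*Proof of Theorem 1.* The lower bound is (4). For the upper bound, choose $T$ as in Lemma 4 and coprime to $\alpha$. For $\beta\le\lambda\le2\beta$ we have $\lambda T=\Theta(m^{1/2})$, while $u^2=O(m^{1/4})$. Lemmas 3 and 4 therefore give a constant $C_0$ with

$$
\mathbb EV_-(\mathbf B_T)\ge\frac{\lambda T}{\beta}\Big(1-\frac{C_0r}{\log m}\Big).
$$

For large $m$, the right side exceeds $T$ at $\lambda_0=\beta(1+2C_0r/\log m)$.

For $\lambda>\lambda_0$, obtain the source of rate $\lambda_0$ by thinning the arrivals or tokens of the source of rate $\lambda$. For the queued source, this coupling keeps the two queue lengths ordered. In both cases the slower source broadcasts in a subset of the slots used by the faster one. Thus $\mathbb EV_-(\mathbf B_T)$ is nondecreasing in $\lambda$, and by Lemma 1 no rate $\lambda\ge\lambda_0$ is supported. The limit of $\mu/\mu_{\rm iid}$ follows from (2) and (3). ∎

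### 4.2 Reversible Mobility

In this subsection the schedule is random and $P$ is reversible with respect to $\pi$. Write $\langle f,f'\rangle=\pi(ff')$, with norm $\|\cdot\|$.

Let $a_A(z)$ be the probability that some node of $A$ has a delivery opportunity in state $z$. Then

$$
\pi(a_A)=\beta|A|,\qquad 0\le a_A\le a_*:=4(1-q)/\alpha^2. \tag{7}
$$

For the upper bound, divide the coverage of $D$ into four rectangles with sides at most two. If one rectangle contains $k$ nodes of $A$, each of them has at least $k$ possible receivers. That rectangle therefore contributes at most $(1-q)/\alpha^2$.

Let $G$ equal $P(I-P)^{-1}$ on mean-zero functions and zero on constants. This self-adjoint operator is familiar from the theory of additive functionals of reversible chains [18]. Choose $\theta\in[0,1]$ such that all eigenvalues of $P$ are at least $-\theta$, and put

$$
\eta=\frac\theta{1+\theta},\qquad \varepsilon=\eta a_*\le\frac{2(1-q)}{\alpha^2},\qquad \kappa=\max_A\frac{\langle a_A,Ga_A\rangle}{\pi(a_A)}.
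$$

The maximum is over holder sets. For an aperiodic chain, the numerator equals $\sum_{t\ge1}\operatorname{Cov}(a_A(Z_0),a_A(Z_t))$. Thus $\kappa$ is the largest mean excess number of opportunities that follow an opportunity.

*Theorem 2:* Consider a reversible mobility model with the random schedule. For the paced source,

$$
\min\Big\{p_b,\frac{\beta}{(1+5\varepsilon+2\kappa)h}\Big\}\le\mu\le\min\Big\{p_b,\frac{\beta}{(1-\varepsilon)h}\Big\}.
$$

In particular, $\mu\le\mu_{\rm iid}$ if $P$ has no negative eigenvalue.

For the queued source, let $h_\lambda$ be the steady-state mean of $1/|A|$ over broadcast packets. Then $\lambda$ is supported if $(1+5\varepsilon+2\kappa)\lambda h_\lambda<\beta$, and it is not supported if $(1-\varepsilon)\lambda h_\lambda>\beta$.

*Proof.* For a list $\mathbf A$, let $W=\sum_k1/(\beta|A_k|)$ be its mean service time under i.i.d. mobility. We show that

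$$
(1-\varepsilon)W\le U\le(1+5\varepsilon+2\kappa)W. \tag{8}
$$

This suffices by Lemma 2(b), because $\mathbb EW(\mathbf B_T)=\lambda Th_\lambda/\beta$, and $h_\lambda=h$ for the paced source.

**Balance equations.** Write $a_k=a_{A_k}$, with indices modulo $L$. In the stationary chain of Section 3.2, define

$$
p_k(z)=U\,\frac{\mathbb P(Z_t=z,\,K_t=k)}{\pi(z)},\qquad j_k=a_kp_k,\qquad\delta_k=j_k-j_{k-1}.
$$

Stationarity and reversibility give $p_k=P(p_k-\delta_k)$. Hence $\pi(\delta_k)=0$ and

$$
p_k=\pi(p_k)-G\delta_k .
$$

Cycles are completed at rate $1/U$, so $\pi(j_k)=1$. Also $\sum_k\pi(p_k)=U$. For any functions $f_k$ with $\pi(f_k)=1$, it follows that

$$
U=\sum_k\langle f_k,p_k\rangle+\sum_k\langle f_k,G\delta_k\rangle. \tag{9}
$$

The eigenvalues of $G$ are at least $-\eta$, so $\Gamma=G+\eta I$ is positive semidefinite. Put

$$
\mathcal E=\sum_k\pi(a_kp_k^2),\qquad \mathcal Q=\sum_k\langle\delta_k,\Gamma\delta_k\rangle\ge0.
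$$

**Lower bound on $U$.** Take $f_k=j_k$ in (9). Since $G$ is self-adjoint and the sum is cyclic,

$$
U=\mathcal E+\frac12\sum_k\langle\delta_k,G\delta_k\rangle=\mathcal E+\frac{\mathcal Q}2-\frac\eta2\sum_k\|\delta_k\|^2 .
$$

The functions $j_k$ are nonnegative, so (7) gives $\sum_k\|\delta_k\|^2\le2\sum_k\|j_k\|^2\le2a_*\mathcal E$. By Cauchy–Schwarz, $1=\pi(a_kp_k)^2\le\pi(a_k)\,\pi(a_kp_k^2)$, and hence $\mathcal E\ge W$. Therefore

$$
U\ge(1-\varepsilon)W+\mathcal Q/2. \tag{10}
$$

**Upper bound on $U$.** Take $f_k=a_k/\pi(a_k)$ in (9). Then $\langle f_k,p_k\rangle=1/\pi(a_k)$, so

$$
U=W+\sum_k\langle f_k,\Gamma\delta_k\rangle-\eta\sum_k\langle f_k,\delta_k\rangle .
$$

The terms satisfy

$$
-\eta\langle f_k,\delta_k\rangle\le\eta\langle f_k,j_{k-1}\rangle\le\frac\varepsilon{\pi(a_k)},
$$

$$
\langle f_k,\Gamma\delta_k\rangle\le\langle f_k,\Gamma f_k\rangle+\frac14\langle\delta_k,\Gamma\delta_k\rangle,\qquad
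\langle f_k,\Gamma f_k\rangle\le\frac{\kappa+\varepsilon}{\pi(a_k)} .
$$

Thus $U\le(1+2\varepsilon+\kappa)W+\mathcal Q/4$. By (10), $\mathcal Q/4\le\frac12\big(U-(1-\varepsilon)W\big)$. Substituting and solving for $U$ gives the upper bound in (8). ∎

*Remark:* Under i.i.d. mobility we can take $\varepsilon=\kappa=0$, and Theorem 2 reduces to (2). The spectrum is nonnegative whenever the nodes move independently by lazy reversible chains, or by reversible continuous-time chains observed once per slot. For $\alpha=8$, the value used in the simulations of [1], every reversible model has $\varepsilon<1/32$.

### 4.3 Non-Reversible Mobility

Without reversibility, relays can reach the destination in the order in which they passed the source. This is enough to attain the upper bound in (4).

*Theorem 3:* Consider the random schedule and the paced source in the fixed-density regime. For every large $m$ there is a mobility model under which the flow from $S$ to $D$ satisfies

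$$
\Big(1-\frac Cm\Big)\frac\beta{p_c(1)}\le\mu\le\frac\beta{p_c(1)} .
$$

*Proof.* The upper bound is (4).

**Construction.** Put $n_0=n-2$ and label the relays by $\mathbb Z_{n_0}$. Use three independent clocks.

- The clock $\varphi_t\in\mathbb Z_{n_0}$ increases by one with probability $m^{-3}$ in each slot.
- The clock $\psi_t\in\mathbb Z_{n_0}$ increases by one every $m^2$ slots. It is driven by a counter modulo $n_0m^2$. The $m^2$ slots spent at one value form a *dwell*, and $n_0m^2$ slots form a *lap*.
- The bit $\chi_t$ is redrawn with probability $m^{-5}$ in each slot. A redraw gives $0$ with probability $(1-9/m^2)^{n_0}$.

Given the clocks, place the nodes afresh in each slot as follows.

1. Place $S$ and $D$ independently and uniformly.
2. Draw independent uniform cells $x_1,\dots,x_{n_0}$. Condition on none lying in the coverage of $S$ if $\chi_t=0$, and on at least one lying there if $\chi_t=1$.
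3. Let $I$ be the least index of a point in the coverage of $S$, or $1$ if there is none. Let $I'$ be the least index other than $I$ of a point in the coverage of $D$, or the least index other than $I$ if there is none.
4. Draw fair bits $b,b'$, and put $\ell=\varphi_t+b$ and $\ell'=\psi_t+b'$. Place relay $\ell$ at $x_I$. If $\ell'\ne\ell$, place relay $\ell'$ at $x_{I'}$. Match the remaining relays to the remaining points uniformly.

The clocks and positions form an irreducible chain on their possible values. In steady state, averaging over $\chi_t$ removes the conditioning in step 2. The pair $(\ell,\ell')$ is uniform and independent of the points, so the matching in step 4 is a uniform permutation independent of the points. The node positions are therefore independent and uniform, and this is a mobility model.

It has three further properties.

(i) A packet broadcast when $\chi_t=0$ is an orphan. A packet broadcast when $\chi_t=1$ is held by relay $\varphi_t$ or relay $\varphi_t+1$.

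(ii) Given the past, $S$ has a delivery opportunity with probability at most $9/m^2\le C\beta$.

(iii) If $\psi_t=i$, each of the relays $i$ and $i+1$ has a delivery opportunity with probability at least a constant $c_0>0$, given the past and the clocks.

To check (iii), consider the following event. The coverages of $S$ and $D$ are disjoint, exactly one point lies in the coverage of $D$, and that point is in the cell of $D$ and is not $x_1$. For either value of $\chi_t$, the probability of this event tends to $de^{-9d}$. On the event, the point is $x_{I'}$. The specified relay is placed there with probability at least $1/4$, and it then has a delivery opportunity with probability $(1-q)/(2\alpha^2)$.

**Service time.** Let $\lambda\le\beta/p_c(1)$. In the repeated service of $\mathbf B_T$, let $U_1$ be the mean number of slots per cycle in which a non-orphan is requested. Counting the deliveries of $S$ and using (ii) gives

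$$
\beta U\le L_0+C\beta U_1. \tag{11}
$$

Divide the $T$ slots that produced $\mathbf B_T$ into *epochs*, the maximal intervals on which $\chi_t$ is constant. Divide each epoch with $\chi_t=1$ into *sojourns*, the maximal subintervals on which $\varphi_t$ is constant. The expected number of epochs is at most $1+Tm^{-5}$, and that of sojourns is at most $1+2Tm^{-3}$. Successive sojourns within an epoch have successive values of $\varphi$.

Since ignoring opportunities only delays service, we may bound the service time of such an epoch as follows. Wait at most one lap for a dwell whose value matches the first sojourn. Serve the packets of that sojourn in this dwell, returning to it in later laps if necessary. Then serve the next sojourn in the next dwell, and continue in the same way. Each sojourn costs $m^2$ slots, plus one lap for each return.

Suppose that a sojourn has $x$ packets. If $x\le c_0m^2/2$, then (i), (iii) and the Chernoff bound show that the expected number of returns is at most $2e^{-cm^2}$. For any $x$ it is at most $2x$, because each dwell delivers a packet with probability at least $1/2$.

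Given the start of the sojourn, $x$ is at most the number of tokens drawn before $\varphi$ next moves. This number has a geometric tail on the scale $O(\lambda m^3+1)=O(m)$. Hence $\mathbb E[x;\,x>c_0m^2/2]\le Cm^2e^{-cm}$. A lap has $O(m^4)$ slots, so the expected cost of a sojourn is at most $2m^2$. It follows that

$$
\mathbb EU_1\le(1+Tm^{-5})\,n_0m^2+(1+2Tm^{-3})\,2m^2\le CT/m+Cm^4 .
$$

Since $\mathbb EL_0=\lambda Tp_c(1)$, inequality (11) gives

$$
\limsup_{T\to\infty}\frac{\mathbb EU(\mathbf B_T)}T\le\frac{\lambda p_c(1)}\beta+\frac Cm .
$$

Lemma 2(b) completes the proof. ∎

## 5 Numerical Results

The ratio $\mu/\beta$ measures the gain from relaying. For the random schedule and the paced source, the three theorems determine its extreme values in the fixed-density limit. The minimum over all mobility models is $1$, and the maximum is $1/c_1(d)$. Among reversible models with nonnegative spectrum, the minimum is still $1$, attained by a lazy random walk, and the maximum is $1/h(d)$.

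The table evaluates these limits from (3) at the densities of the three throughput scenarios in [1].

| Density $d$ | Random walk | i.i.d.: $1/h(d)$ | Best model for one flow: $1/c_1(d)$ |
|---|---|---|---|
| $100/256$ | 1 | 3.5 | 28 |
| $150/256$ | 1 | 5.0 | 148 |
| $100/64$ | 1 | 13.5 | $6.5\times10^5$ |

At density $150/256$, the i.i.d. formula thus overestimates the limiting random walk capacity by a factor of about five.

This does not conflict with the agreement observed in [1] at $m=16$. The error bound in Theorem 1 decays slowly and carries a factor $1/(\beta m^2)$, which is about 80 in that simulation. The theorem therefore gives no information at that size. It does show that the agreement cannot persist as the network grows at fixed density.

## 6 Conclusion

With in-order reception, the capacity of broadcast-based two-hop relaying is not determined by the steady-state location distribution. At fixed density, planar lattice random walks asymptotically reduce it to the capacity of direct transmission. With the random schedule and the paced source, i.i.d. mobility is optimal among reversible models with nonnegative spectrum, while non-reversible motion can bring one flow up to the limit imposed by orphan packets.

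We have not determined the exact order of $\mu-\beta$ under random walks. We also leave open whether Theorem 2 has a sharp counterpart for the cyclic schedule, and whether the gain in Theorem 3 can be achieved for all flows at once.

## Appendix A: Proof of Lemma 1

Since $\lambda<p_b$, the chain formed by $Z_t$ and the source-queue length, if there is one, is positive recurrent [14]. It has the same period as $Z$, because an empty queue stays empty with positive probability. Packets are broadcast at rate $\lambda$.

Call the packets broadcast in slots $(b-1)T+1,\dots,bT$ the $b$th *batch*, and say that it is *released* at time $bT$. Since $T$ is coprime to the period, the averages of $V_\pm$ over batches converge almost surely to $\mathbb EV_\pm(\mathbf B_T)$.

In *gated service*, a batch is served once it has been released and its predecessor has been completed. Given the history at the start of its service, the service time of a batch has mean between its values of $V_-$ and $V_+$. The conditional variance is uniformly bounded, because $T$ delivery opportunities of $S$ always suffice and $Z$ is finite and irreducible.

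**Sufficiency.** By induction, no packet is received later in the true network than under gated service. Let $X_b$ be the gated service time of batch $b$, and let $e_b$ be its completion time. Then

$$
e_b=\max_{i\le b}\Big(iT+\sum_{j=i}^bX_j\Big).
$$

Each $X_j$ is at most $V_+$ of its batch plus a martingale difference of bounded variance. By the ergodic theorem and the martingale strong law, the averages of these upper bounds converge to $v=\mathbb EV_+(\mathbf B_T)<T$. Thus $\sum_{j=i}^bX_j\le(b-i+1)v+o(b)$, uniformly in $i\le b$. Hence $e_b\le bT+o(b)$, and $\lambda$ is supported.

**Necessity.** Choose $\gamma>0$ with $(1+2\gamma)T<\mathbb EV_-(\mathbf B_T)$.

For any $M$, there is a multiple of $T$ at which the following has positive probability: $M$ packets have been broadcast, none has been received, and the source-queue is empty. It suffices that all transmitters choose to broadcast until then, and that packets or tokens appear only just in time for $M$ broadcast opportunities of $S$ out of contact with $D$. Condition on a history in this event, and reset that time to zero.

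Number the nonempty batches $1,2,\dots$, including those already released. Let $t_i$ be their release times and $v_i\ge1$ their values of $V_-$. The batches with $t_i\le0$ satisfy $\sum v_i\ge M$. Start gated service at time zero, with service times $X_i$ and completion times $e_i$.

There is a constant $M_0$, independent of $M$, such that with probability at least $1/2$ both of the following hold:

$$
\sum_{i:\,t_i\le t}v_i\ge M+(1+2\gamma)t-M_0\quad\text{for all }t\ge0, \tag{12}
$$

$$
(1+\gamma)\sum_{j\le i}X_j\ge\sum_{j\le i}v_j-M_0\quad\text{for all }i\ge1. \tag{13}
$$

Inequality (12) follows from the ergodic theorem, since only finitely many states have an empty source-queue.

For (13), consider a martingale whose increments have variance at most $s^2$. By the Hájek–Rényi–Chow inequality [19], it falls below $-x-\gamma'i$ at some step $i$ with probability at most $s^2\sum_{i\ge1}(x+\gamma'i)^{-2}$. This tends to zero as $x\to\infty$. Apply it to the conditionally centered service times with $\gamma'=\gamma/(1+\gamma)$, and use $i\le\sum_{j\le i}v_j$.

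Now take $M\ge2M_0+1+2\gamma$. Whenever $t_{i+1}>0$, inequality (12) at $t=t_{i+1}-1$ and inequality (13) give

$$
e_i\ge\sum_{j\le i}X_j\ge\frac{1+2\gamma}{1+\gamma}\,t_{i+1}.
$$

So every batch is released before its predecessor is completed. The gate therefore never causes a wait, and no packet is requested at the time of its broadcast. The true network consequently coincides with gated service.

By time $e_i$, the destination has received at most $(\lambda+o(1))\,t_{i+1}$ packets. Its throughput along the times $e_i$ is thus asymptotically at most $\lambda(1+\gamma)/(1+2\gamma)$. This happens with positive probability, so $\lambda$ is not supported. ∎

## Appendix B: Proof of Lemma 4

Put $w=\lceil\log^3m\rceil$. The *origin* of a packet is its generation slot for the queued source, and its token slot for the paced source. In both cases the origins are among the points of a Bernoulli process that has rate at most $C\lambda$ and is independent of the motion.

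The number of nodes in contact with $S$ is binomial with bounded mean. By its exponential moment,

$$
\mathbb P(\text{at least }x\text{ nodes are in contact with }S)\le Ce^{-x}. \tag{14}
$$

**Most packets are prompt.** Call a packet *prompt* if it is broadcast at most $w$ slots after its origin. All paced packets are prompt. For the queued source, let $\omega$ be the probability that $S$ has no broadcast opportunity in $w$ given consecutive slots.

Call a slot *crowded* if the cell of $S$ contains more than $\log m$ nodes. By (14), this has probability at most $C/m$. The position of $S$ modulo $\alpha$ is an irreducible aperiodic walk that does not depend on $m$. Under either schedule there is therefore a constant $t_*$ such that, given the present, the cell of $S$ is active $t_*$ slots later with probability at least $1/(2\alpha^2)$.

That later slot is then crowded, or gives $S$ a broadcast opportunity, with conditional probability at least $q/(2\alpha^2\log m)$. Hence

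$$
\omega\le Cw/m+(1-c/\log m)^{\lfloor w/t_*\rfloor}\le Cw/m .
$$

If the source-queue is nonempty, the next $w$ slots contain either a broadcast or no broadcast opportunity. The queue is thus nonempty with probability at most $\lambda w+\omega$. A new arrival is independent of the queue length that it finds and of the broadcast opportunities. It therefore fails to be prompt with probability at most $\lambda w+2\omega\le Cw/m$.

**Extracting a clean list.** Start with the packets whose origins lie in $[1,T-w]$. Their expected number is $\lambda(T-w)$. Make four deletions.

1. Delete the packets that are not prompt. The expected loss is at most $C\lambda Tw/m$.

2. Delete a packet with origin $t$ if $S$ is in contact with more than $r$ relays in some slot of $[t,t+w]$. By (14), the expected loss is at most $C\lambda Twe^{-r}\le C\lambda T/\log^2m$.

3. Delete both packets with origins $t<t'$ if some relay is in contact with $S$ during both $[t,t+w]$ and $[t',t'+w]$. For $t'-t=v>2w$, (F1) bounds the probability of this by
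$$
n(w+1)^2\cdot\frac9{m^2}\cdot9\rho_{v-w}\le Cw^2\rho_{v-w}.
$$
Bounding the probability by one for $v\le2w$, the expected loss is at most
$$
C\lambda^2Tw^2\Big(1+\sum_{v\le T}\rho_v\Big)\le C\lambda Tw^2m^{-3/2}.
$$

4. Keep only the first $m$ remaining packets. If $N_T$ is the number of Bernoulli points in $[1,T]$, the expected loss is at most $\mathbb EN_T^2/m\le C\lambda Tm^{-1/2}$.

The remaining packets are broadcast within $[1,T]$ and form a clean sublist of $\mathbf B_T$. Their expected number is at least $\lambda T(1-C/\log m)$. ∎
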